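# Lower Bounds for Exact Learning of Weighted Graphs without Weight Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goodrich, Liu, and Panageas showed that a connected $n$-vertex graph with maximum degree $D$ and weights in $[1,W]$ can be learned with $\tilde O(D^{3W}n^{3/2})$ distance and edge-weight queries, using no weight thresholds. We ask how far this bound can be improved when $D\ge3$ is fixed. If $(D-1)^W\ge\sqrt n$, we show that the query complexity is $n\cdot\min\{n,(D-1)^W\}$, up to polylogarithmic factors. The square root is the exact limit of this formula: if $(D-1)^W=n^c$ for a constant $0<c<1/2$, polynomially more queries are necessary. We also prove a lower bound of $n\,2^{\Omega(W^{2/3}\log^{1/3}n)}$ for $W$ between a large constant and a small multiple of $\log n$. Hence no bound of the form $n^{1+o(1)}D^{O(W)}$ holds for all $W$.

**Keywords:** exact learning, graph reconstruction, weighted graphs, query lower bounds

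## 1 Introduction

In graph reconstruction, we know the vertices of a graph and must discover its edges by questioning an oracle. Measuring delays in a network is a typical example, and there the edges have weights. Weights make the task harder, because a heavy edge may lie on very few shortest paths.

Goodrich, Liu, and Panageas [4] address this difficulty with queries that ignore every edge below a chosen weight threshold. They also give an algorithm that needs no thresholds, but its cost is exponential in the maximum weight. They prove no lower bound for that setting, which suggests three questions:

- How many queries are needed when thresholds are unavailable?
- Can the factor $n^{3/2}$ in their bound be made nearly linear, at the price of a larger power of $D^W$?
- Are edge-weight queries needed when the graph has no transitive edges? This question is posed in [4].

For connected graphs of bounded degree, we settle the first question for large weights and answer the other two negatively.

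### 1.1 Queries

The unknown graph $G=(V,E,w)$ is connected. It has $n$ vertices, maximum degree at most $D$, and real weights in $[1,W]$. The parameters $3\le D\le n$ and $W$ are known. We use the three queries of [4] with the threshold fixed at 1:

- **Distance query:** $q_d(u,v)$ returns the weighted distance $d(u,v)$.
- **Edge-weight query:** $q_w(u,v)$ returns the weight of $uv$, or 0 for a non-edge.
- **Component query:** $q_c(u,S)$ tells whether the component of $u$ meets $S$. On a connected graph it gives no information.

An edge is *transitive* if some other path between its endpoints is at most as long. Let $Q(n,D,W)$ be the least worst-case expected number of queries made by a randomized algorithm that outputs $G$ with probability at least $2/3$.

### 1.2 Related Work

The closest result is the bound $Q(n,D,W)=\tilde O(D^{3W}n^{3/2})$ from [4]. It adapts the $\tilde O(n^{3/2})$ algorithm of Kannan, Mathieu, and Zhou [5] for unweighted graphs of bounded degree. Buraczewski and Gawrychowski [3] recently improved the unweighted bound to $n^{4/3+o(1)}$. Verifying a given unweighted graph of bounded degree takes only $n^{1+o(1)}$ queries [5].

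For unbounded degree, $\Omega(n^2)$ queries are necessary [7]. One proof hides a single edge between two leaves of a star [5]. For bounded degree, the best earlier lower bound we know is $\Omega(n\log n)$, due to Bastide and Groenland [1].

Our lower bounds also hide a single edge. They follow the view, taken in [5], that each query rules out a set of non-edges. Our algorithm uses Voronoi cells as in [5] and the random clusters of Thorup and Zwick [8].

### 1.3 Our Results

Write $b=D-1$. Table 1 lists our bounds.

**Table 1.** Bounds on $Q(n,D,W)$ for fixed $D\ge3$ and large $n$. Here $\kappa>0$ is an absolute constant.

| Range of $W$ | Type | Bound | Theorem |
|---|---|---|---|
| $W\ge1$ | upper | $O(n^{3/2}+Wb^Wn)$ | 3 |
| $W$ sufficiently large, $b^W\le n$ | lower | $\Omega(nb^W/(W^2\log n))$ | 5 |
| $b^W=n^c$, constant $0<c<1/2$ | lower | $n^{1+c+\min\{c/5,\,(1-2c)/6\}-o(1)}$ | 11 |
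| $2048\le W\le\kappa\log n$ | lower | $n\,2^{\kappa W^{2/3}\log^{1/3}n}$ | 15 |

The first two rows, together with exhaustive search, give
$$Q(n,D,W)=\tilde\Theta\big(n\min\{n,b^W\}\big)\qquad\text{whenever } b^W\ge\sqrt n.$$
The third row shows that this formula fails for every smaller positive power of $n$. The fourth shows that a bound $O(n^{1+\varepsilon}D^{aW})$, valid for all $W$, requires $a=\Omega(\varepsilon^{-1/2})$ as $\varepsilon\to0$. We do not determine the exact exponent for $c<1/2$.

With thresholds, the layered algorithm of [4] uses $\tilde O(n^{3/2})$ queries on each of $O(\log 2W)$ layers. Thresholds therefore save a polynomial factor when $b^W=n^c$ with $c>1/2$.

Our hard graphs have no transitive edges, and all but at most one of their edges have weight 1. The lower bounds already hold for deciding whether $G$ equals a given graph. On connected graphs without transitive edges, our algorithm needs only distance queries.

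## 2 Preliminaries

Logarithms have base 2 unless another base is shown, and $\tilde O,\tilde\Theta$ hide polylogarithmic factors in $n$. A query applied to sets is made for every pair in their product. Let $N_k(v)$ be the set of vertices within $k$ hops of $v$. Since $b\ge2$, we have $|N_k(v)|\le3b^k$.

A *fan* of depth $k$ is a rooted tree whose root has one child, whose other vertices have at most two children, and whose leaves all have depth $k$. For every $1\le N\le2^{k-1}$, there is such a fan with $N$ leaves and at most $kN+1$ vertices. Unless stated otherwise, fans have depth
$$h=\lceil\log n\rceil+1.$$

We use one external theorem.

**Fact** (Bollobás and Fernandez de la Vega [2]). *For fixed $D\ge3$ and every sufficiently large even $N$, some $D$-regular graph on $N$ vertices has diameter at most $\log_b(N\log N)+O(1)$.*

In Sections 4–6, $D$ is fixed, $n$ is large, and $W\le h$. We round $W$ down to an integer there, which affects only constants.

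## 3 Queries without a Threshold

This section presents the list-refinement reconstruction algorithm (LR-R).

### 3.1 Description of LR-R

For a set $A$ of *centers*, define
$$\phi(v)=\min_{a\in A}d(a,v),\qquad L(x)=\{v:\phi(x)+d(x,v)\le\phi(v)+W\}.$$
The algorithm computes every list $L(x)$ while descending a shortest-path forest rooted at $A$. Each vertex is queried only against the list of its parent.

**Algorithm 1 (LR-R).**

1. Put each vertex in $A$ independently with probability $p=\sqrt{D/n}$. If $A$ is empty, query all pairs and stop.
2. Query $q_d(A,V)$. This gives $\phi$ and the lists of all centers.
3. Assign each vertex to its nearest center, breaking ties by a fixed order on $A$. For each center $a$, call DESCEND$(a,V_a)$, where $V_a$ is the set assigned to $a$.
4. Query $q_w(x,L(x))$ for every $x$, and output the edges found.

**DESCEND$(x,V_x)$.** Set $R=V_x\setminus\{x\}$. While $R\ne\emptyset$:

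1. Choose $y\in R$ minimizing $\phi$, and query $q_d(y,L(x))$.
2. Compute $L(y)$ and $V_y=\{v\in R:\phi(v)=\phi(y)+d(y,v)\}$.
3. Remove $V_y$ from $R$, and call DESCEND$(y,V_y)$.

### 3.2 Correctness of LR-R

**Lemma 1.** *The queries in DESCEND determine $L(y)$ and $V_y$. The procedure is called once per vertex, and each call has at most $D$ iterations.*

*Proof.* We show by induction that each call satisfies two conditions:

1. $\phi(v)=\phi(x)+d(x,v)$ for all $v\in V_x$.
2. $V_x$ contains every shortest path from $x$ to a vertex of $V_x$.

For a center $a$, the first condition is immediate. Let $z$ lie on a shortest path from $a$ to $v\in V_a$. Then $a$ is a nearest center of $z$, and every nearest center of $z$ is a nearest center of $v$. Hence $z\in V_a$.

Suppose that both conditions hold for $x$. The first gives $V_x\subseteq L(x)$. It also gives $\phi(x)+d(x,v)\le\phi(y)+d(y,v)$ for all $v$, so $L(y)\subseteq L(x)$. Thus the queries determine $L(y)$ and $V_y$.

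We claim that if $z\ne x$ lies on a shortest path from $x$ to some $v\in R$, then $z\in R$. Otherwise $z$ was removed with an earlier vertex $y'$, and
$$\phi(v)=\phi(y')+d(y',z)+d(z,v)\ge\phi(y')+d(y',v)\ge\phi(v).$$
Then $v$ would have been removed as well.

By the claim and the choice of $y$, a shortest path from $x$ to $y$ has no interior vertex. So $y$ is a neighbor of $x$, and there are at most $D$ iterations.

The first condition holds for $y$ by definition. For the second, let $z$ lie on a shortest path from $y$ to $v\in V_y$. That path extends to a shortest path from $x$. Hence $z\in R$ and $\phi(z)=\phi(y)+d(y,z)$, so $z\in V_y$.

Finally, the sets $V_a$ partition $V$ and the sets $V_y$ partition $V_x\setminus\{x\}$. Every vertex therefore receives exactly one call. ∎

**Theorem 2 (Correctness).** *LR-R always outputs the connected graph $G$. If $G$ has no transitive edges, the distance queries of LR-R alone determine $G$.*

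*Proof.* If $uv$ is an edge and $\phi(u)\le\phi(v)$, then $v\in L(u)$. Step 4 therefore finds every edge.

Now suppose that no edge is transitive. The pairs whose distance was queried include all edges. When weighted by the answers, they form a graph with the same metric as $G$, so all distances are known. The edges of $G$ are exactly the pairs $uv$ with $d(u,v)<d(u,z)+d(z,v)$ for every other vertex $z$, and their weights equal their distances. ∎

### 3.3 Query Complexity of LR-R

Only vertices near a center can have lists much longer than a cluster. The proof balances the number of these vertices against the lengths of their lists.

**Theorem 3 (Query complexity).** *On connected graphs with maximum degree at most $D$ and weights in $[1,W]$, LR-R makes $O(\sqrt D\,n^{3/2}+Wb^{W+2}n)$ queries in expectation.*

*Proof.* The event $A=\emptyset$ contributes $O(1)$ to the expectation. Otherwise, by Lemma 1, the cost is at most $n|A|+(D+1)\sum_x|L(x)|$.

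Define the cluster $C(z)=\{z\}\cup\{v:d(z,v)<\phi(v)\}$. Order the vertices by distance from a fixed $v$. The $i$th vertex $z$ satisfies $d(z,v)<\phi(v)$ with probability at most $(1-p)^i$. Thus
$$\mathbb E\sum_z|C(z)|\le n/p.$$
Adding a center can only shrink a cluster, so for all $a$ and $z$,
$$\mathbb E\big[\mathbf 1_{a\in A}\,|C(z)|\big]\le p\,\mathbb E|C(z)|.$$

If $\phi(x)>W$, then $L(x)\subseteq C(x)$. These lists have expected total size at most $n/p$.

If $\phi(x)\le W$, put $t=\lfloor\phi(x)\rfloor$ and $k_t=\lfloor W\rfloor-t+1$, so that $k_t>W-\phi(x)$. Some center lies in $N_t(x)$. Given $v\in L(x)$, follow a shortest path from $x$ to $v$ for $k_t$ edges, stopping early if it ends. The vertex $z$ reached satisfies $z=v$ or $d(z,v)\le d(x,v)-k_t<\phi(v)$. In both cases $v\in C(z)$. These lists therefore have total size at most
$$\sum_{t=0}^{\lfloor W\rfloor}\ \sum_z\ \sum_{x\in N_{k_t}(z)}\ \sum_{a\in N_t(x)}\mathbf 1_{a\in A}\,|C(z)|.$$
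The expectation of this sum is at most $(W+1)\cdot9b^{W+1}\cdot p\cdot n/p$. Substituting the value of $p$ in the total cost proves the theorem. ∎

## 4 Hiding a Single Edge

This section reduces lower bounds to a design problem and solves its simplest case.

### 4.1 From Networks to Lower Bounds

Let $F$ be a simple graph of average degree $r>0$ on a set $U$ of *terminals*. It specifies where the hidden edge may be placed. An *arc* is an ordered pair $(u,v)$ with $uv\in E(F)$. A set of arcs is *$\epsilon$-thin* if, for each $v$, it contains at most $\epsilon r$ arcs $(u,v)$.

A function $f:U\to\mathbb R\cup\{\infty\}$ *exposes* the arc $(u,v)$ if
$$f(u)+W<f(v).$$
Adding a constant to $f$ does not change what it exposes. If a pointwise minimum of functions exposes $(u,v)$, then so does each function attaining that minimum at $u$.

**Definition 1.** A *network* $K$ is a connected unit-weight graph of maximum degree at most $D$, in which some vertices of degree less than $D$ are designated as *ports*. Each port $p$ belongs to one terminal and has an integer *length* $\ell(p)\ge0$. Let $P(u)$ be the set of ports of $u$. The *profile* of a vertex $x$ is
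$$f_x(u)=\min_{p\in P(u)}\big(d_K(x,p)+\ell(p)\big),$$
with $\min\emptyset=\infty$. A *mixed profile* of a terminal $u_0$ is any function
$$\psi=\min_{p\in P(u_0)}\big(\ell(p)+\eta_p+f_p\big),\qquad 0\le\eta_p\le2h.$$

**Lemma 4 (Reduction).** *Let $K$ be a network in which every terminal has a port. Let the integer $\Lambda\ge h$ bound its diameter and all its port lengths, and suppose that $K$ has $|K|\le n/(12\Lambda)$ vertices. If every profile and every mixed profile exposes an $\epsilon$-thin set, where $\epsilon\ge1/r$, then*
$$Q(n,D,W)=\Omega\big(n/(\epsilon\Lambda)\big).$$

*Proof.* **Attaching the terminals.** Make each terminal $u$ the root of a new fan with one leaf for each $p\in P(u)$. Join that leaf to $p$ by a path, called a *leg*, of length $\Lambda+\ell(p)$. Let $T_u$ be the tree formed by the fan and its legs, and let $H$ be the whole graph. It has at most $5\Lambda|K|$ vertices and diameter at most $7\Lambda$.

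Crossing a tree $T_u$ from one port to another costs at least $2\Lambda$, so no shortest path does this. For $x\in K$, it follows that $d_H(x,u)=\Lambda+h+f_x(u)$. For $x\in T_{u_0}\setminus K$, it follows that
$$d_H(x,u)\le\Lambda+h+\min_{p\in P(u_0)}\big(d_{T_{u_0}}(x,p)+f_p(u)\big),\tag{1}$$
with equality when $u\ne u_0$.

Let $y$ be the vertex of the fan of $u_0$ nearest to $x$ in $T_{u_0}$. Let $\eta_p$ be the distance in that fan from $y$ to the leaf for $p$. If $x=y$, the right side of (1) is a shifted mixed profile. If $x$ lies on the leg of $p_0$, it is the minimum of a shifted mixed profile and a shift of $f_{p_0}$. Allowing one more arc for $u=u_0$, we conclude that $d_H(x,\cdot)$ exposes a $3\epsilon$-thin set for every $x\in H$.

**The hard graphs.** Put $t=\lfloor n/(12\Lambda|U|)\rfloor\ge1$. Root a second fan with $t$ leaves at each terminal. From each of its leaves, hang a path of length $5\Lambda$, called a *tail*, whose far end is a *tip*. We have used fewer than $n$ vertices. Attach a path at one terminal to reach exactly $n$, and call the resulting unit-weight graph $G_0$.

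A *candidate* is a pair of tips $\{u',v'\}$ whose terminals $u,v$ are adjacent in $F$. There are $|U|rt^2/2$ candidates. For each candidate $e$, obtain $G_e$ by adding $e$ with weight $W$. All these graphs have maximum degree at most $D$. None has a transitive edge, since distinct tips are more than $W$ apart in $G_0$.

**What one query detects.** Let $d$ denote distance in $G_0$. A query $q_d(x,y)$ distinguishes $G_e$ from $G_0$ only if the ends of $e$ can be named so that
$$d(x,u')+W+d(v',y)<d(x,y).\tag{2}$$
The two tails have total length $10\Lambda$, and their starting points are at most $9\Lambda$ apart. Hence (2) forces $y$ to lie on the tail of $v'$, or $x$ to lie on the tail of $u'$.

Consider the first case, in which $y$ determines $v'$. The triangle inequality turns (2) into $d(x,u')+W<d(x,v')$. Let $\bar x$ be the vertex of $H$ nearest to $x$. If $\bar x\ne u$, then
$$d(x,u')=d(x,\bar x)+d_H(\bar x,u)+h+5\Lambda,$$
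while the same expression with $v$ in place of $u$ bounds $d(x,v')$ from above. So either $u=\bar x$ or $d_H(\bar x,\cdot)$ exposes $(u,v)$. This leaves at most $(3\epsilon r+1)t\le4\epsilon rt$ candidates. The second case is symmetric.

An edge-weight query detects at most one candidate, and a component query detects none. Every query thus detects at most a fraction $16\epsilon/(|U|t)=O(\epsilon\Lambda/n)$ of the candidates.

Run an algorithm on $G_0$ and on a uniformly random $G_e$, with the same random bits. The outputs must differ with probability at least $1/3$. They can differ only if a query of the run on $G_0$ detects $e$. That run must therefore make $\Omega(n/(\epsilon\Lambda))$ queries in expectation. ∎

### 4.2 A Matching Lower Bound

**Theorem 5 (Large weights).** *Fix $D\ge3$. If $W$ is sufficiently large in terms of $D$ and $b^W\le n$, then*
$$Q(n,D,W)=\Omega\big(nb^W/(W^2\log n)\big).$$

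*Proof.* Choose an even $N=\Theta(b^W/W)$ with a sufficiently small implied constant. Then $2N\le n/(36h)$, and by the Fact some $D$-regular graph on $N$ vertices has diameter at most $W-5$. Fix a shortest path for each pair of its vertices.

Let $U$ be a uniformly random set of $\lfloor N/W\rfloor$ vertices. Given $u,v\in U$, the expected number of interior vertices of their path that lie in $U$ is at most 1. By Markov's inequality, we can fix $U$ so that at least half of its pairs have at most one such vertex. These pairs form $F$, so $r=\Omega(b^W/W^2)$.

For each $u\in U$, subdivide one incident edge by a new vertex next to $u$. Make it the only port of $u$, with length 0. The ports of two terminals adjacent in $F$ are within distance $(W-5)+3+2=W$. Hence no profile or mixed profile exposes any arc. Apply Lemma 4 with $\epsilon=1/r$ and $\Lambda=3h$. ∎

### 4.3 Building Networks

The preceding argument cannot exceed $O(nb^W)$, because only $O(b^W)$ ports fit within distance $W$ of a port. To go further, we give each terminal many ports and tolerate a thin set of exposed arcs.

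A *rooted network* has a distinguished non-port vertex of degree at most 1. We combine rooted networks by two operations.

- **LOWER$(X,\theta)$** applies to one rooted network, a nonempty set $X\subseteq U$, and an integer $\theta\ge-h$. Create one port of length $\theta+h$ for each $u\in X$. Add two fans that share these ports as their leaves. One is rooted at the old root, and the root of the other becomes the new root.
- **JOIN** applies to several disjoint rooted networks. Identify their roots with distinct degree-one vertices of a new connected graph, the *connector*.

If the joined networks have root profiles $g_i$, then a connector vertex at distance $\delta_i$ from the $i$th root has profile $\min_i(\delta_i+g_i)$.

A *block* is an initial network, or the graph added by one operation. The blocks form a tree. Let $K_\beta$ be the network obtained when block $\beta$ is added. It meets the rest of the final network only at its root. For $x\in\beta$, the *local profile* $f_x^\beta$ is the profile of $x$ in $K_\beta$. We say that $\beta$ exposes an arc if one of its local profiles does.

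**Lemma 6 (Lowering).** *Apply LOWER$(X,\theta)$ to a network with root profile $g$.*

1. *The new root profile is $2h+\min\{g,\theta\}$ on $X$ and $2h+g$ elsewhere.*
2. *If the new block exposes $(u,v)$, then either $g$ exposes it, or $u\in X$ and $\theta+W<g(v)$.*
3. *Every value of a local profile of the new block is at least $\min\{\theta,\min g\}$.*

*Proof.* The new root is at distance $h$ from the new ports and $2h$ from the old root. This gives the first statement.

Let $x$ be a vertex of the block at distance $\delta$ from the old root. Its distance to each new port is at least $\delta-h$. Its local profile is therefore $\delta+\min\{g,g'\}$, where $g'\ge\theta$ on $X$ and $g'=\infty$ elsewhere. The other two statements follow. ∎

**Lemma 7 (Blocks).** *Let $x$ lie in block $\beta_0$, whose successive ancestors are $\beta_1,\beta_2,\dots$. Put $x_0=x$, and let $x_i$ be the root of $K_{\beta_{i-1}}$ for $i\ge1$. Then*
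$$f_x=\min_i\big(d_K(x,x_i)+f^{\beta_i}_{x_i}\big).$$
*In particular, each arc exposed by $f_x$ is exposed by some $\beta_i$. Each arc exposed by a mixed profile of $u_0$ is exposed by a block $\beta$ such that $K_\beta$ contains a port of $u_0$.*

*Proof.* Each term is at least $f_x$ by the triangle inequality. Conversely, given a port $p$, take the least $i$ with $p\in K_{\beta_i}$. A shortest path from $x$ to $p$ stays in $K_{\beta_i}$ and passes through $x_i$. ∎

## 5 Weights below the Square-Root Point

In this section $b^W=\Theta(n^c)$ for a constant $0<c<1/2$. We show that $nb^W$ queries are polynomially too few.

### 5.1 Description of the Line Network

**Lemma 8 (Hubs).** *As $N\to\infty$, there is a connected graph of maximum degree at most $D$ with $N$ leaves, $N^{1+o(1)}$ vertices, and diameter at most $(1+o(1))\log_bN$. We call it a hub.*

*Proof.* Put $k=\lceil\sqrt{\log N}\rceil$, and take a graph from the Fact with $2ND^{k+1}$ vertices. Greedily choose $N$ vertices at pairwise distance greater than $k$. At each, subdivide an incident edge and attach a leaf to the new vertex. An original shortest path of length $l$ meets at most $1+l/k$ chosen vertices, so it grows by at most that amount. ∎

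Fix a small $\zeta>0$ and set
$$\mu=\min\Big\{\frac{2c}5,\frac{1-2c}3\Big\},\qquad M=\lceil n^\mu\rceil,\qquad a=\lceil n^{c-\mu/2-\zeta}\rceil,\qquad r=aM.$$
These choices give
$$ar=O(n^{2c-2\zeta}),\qquad rM^2=O(n^{2c-\zeta}),\qquad r^2M^2=O(n^{1-2\zeta}).\tag{3}$$

Take $r^2M$ *points*, and $M$ partitions of them into *lines* of size $r$. Lines from different partitions count as distinct, so there are $rM^2$ lines.

**Lemma 9.** *The partitions can be chosen so that, for every point $u_0$ and line $L'$, at most $h$ points of $L'$ lie on a line $L\ne L'$ through $u_0$.*

*Proof.* Choose the partitions independently and uniformly, and condition on the one containing $L'$. In any other partition, $i$ specified points other than $u_0$ all lie on the line through $u_0$ with probability at most $(rM)^{-i}$. Hence $h$ specified points of $L'\setminus\{u_0\}$ are all covered with probability at most $M^h(rM)^{-h}=r^{-h}$.

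Some $h$ such points are therefore covered with probability at most $\binom rh r^{-h}\le1/h!<n^{-2}$. Take a union bound over the fewer than $n^2$ pairs $(u_0,L')$. ∎

For each line $L$, create a set $S_L$ of $a$ further terminals, and join all of $S_L$ to all of $L$. This defines an $r$-regular graph $F$ on the points and the sets $S_L$.

Each line $L$ receives a rooted network, built as follows.

1. Create one port for each point of $L$ and $M$ ports for each member of $S_L$. Give every port a new neighbor, its *stem*.
2. Divide the ports into $M$ groups. Each group has $a$ point ports and one port of every member of $S_L$.
3. Make the stems of each group the leaves of a hub. Also make all $2r$ stems the leaves of one further hub.
4. Let $\Delta_1$ be the largest distance between ports in a common group, and $\Delta_2$ the largest distance between any two ports. By Lemma 8, the choice of $a$, and (3), we have $\Delta_1\le W$ and $\Delta_1+\Delta_2\le2W$. Give point ports length 0 and all other ports length $W-\Delta_1$.
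5. Add a fan whose leaves are the point ports, and take its root as the root. Steps 1–5 form one initial block.
6. Apply LOWER$(S_L,h-W)$.

Finally, JOIN the networks of all lines, using a hub as connector. By (3), this hub has diameter at most $2W$. Call the result $K$.

### 5.2 Query Complexity

**Lemma 10.** *Every profile and mixed profile of $K$ exposes an $(h/r)$-thin set.*

*Proof.* Consider the initial block of $L$ and an arc $(u,v)$ inside $L\cup S_L$. For each port $p$ of $u$, some port $p'$ of $v$ satisfies
$$d_K(p,p')+\ell(p')\le\ell(p)+W.$$
If $u$ is a point, choose $p'$ in the group of $p$. Otherwise use $\Delta_2\le2W-\Delta_1$. So the initial block exposes only arcs leaving $L\cup S_L$.

Its root profile equals $h$ on $L$ and is at least $h$ on $S_L$. By Lemma 6, the block added in step 6 also exposes only arcs leaving $L\cup S_L$. The new root profile is $3h$ on $L$ and $3h-W$ on $S_L$.

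Now take a connector vertex $x$, at distance $\delta_L$ from the root for $L$. Up to an additive constant, its profile is $\delta_L$ on $S_L$ and $W+\min_{L\ni u}\delta_L$ at a point $u$. It exposes no arc from $S_L$ to $L$. It exposes no arc in the opposite direction either, since the numbers $\delta_L$ differ by at most $2W$.

By Lemma 7, each profile or mixed profile therefore exposes only arcs that leave $L\cup S_L$ for lines $L$ through a single point $u_0$. Such an arc $(u,v)$ has $v\in S_{L'}$ and $u\in L\cap L'$ for some $L'\ne L$. Given $v$, Lemma 9 leaves at most $h$ choices of $u$. ∎

**Theorem 11 (Intermediate weights).** *Fix $D\ge3$ and $0<c<1/2$. For $W=c\log_bn$,*
$$Q(n,D,W)\ge n^{1+c+\min\{c/5,\,(1-2c)/6\}-o(1)}.$$

*Proof.* The network of each line has $rn^{o(1)}$ vertices, so $|K|\le n^{1-2\zeta+o(1)}$ by (3). The diameter and all port lengths are $O(h)$. Lemmas 4 and 10 give the lower bound $\Omega(nr/h^2)=n^{1+c+\mu/2-\zeta-o(1)}$. This holds for every small $\zeta>0$. ∎

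## 6 Small Weights

We now use many levels of JOIN in place of one. Assume $W\ge2048$, let $j\ge1$ be an integer to be chosen later, and reset the parameters to
$$\mu=\lfloor W/256\rfloor,\qquad M=2^\mu\ge256,\qquad m=10j.$$

### 6.1 Description of the Terminal Graph

We need a graph covered by a small number of cells. Every vertex should be far from the boundary of some cell, and a random step should rarely enter a cell from outside. We obtain a tree-like graph by reducing a matrix group, following the idea of Margulis [6]. We then add a linear label that is randomized at the boundary of each cell.

Let $\mathbb F\subset\mathbb F'$ be fields of sizes $M$ and $M^{2j}$. For $a\in\mathbb F$, define the polynomial matrix
$$s_a=I+z\begin{pmatrix}1\\a\end{pmatrix}\begin{pmatrix}a&1\end{pmatrix}.$$
The characteristic is two, so $s_a^2=I$. A word $s_{a_1}\cdots s_{a_t}$ is *reduced* if consecutive indices differ. For $t\ge1$, such a word has degree at most $t$, and the coefficient of $z^t$ in its upper right entry is
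$$\prod_{i<t}(a_i+a_{i+1})\ne0.\tag{4}$$
Thus no nonempty reduced word equals $I$, and distinct reduced words give distinct matrices. Those of length at most $30j$ remain distinct modulo $z^{31j}$.

Let $\Gamma$ be the group generated by the $s_a$ modulo $z^{31j}$, so $|\Gamma|\le M^{124j}$. Write $\operatorname{dist}$ for distance in the Cayley graph with edges $\{\gamma,\gamma s_a\}$. If $\operatorname{dist}(\rho,\gamma)<30j$, then all but at most one of the $M$ neighbors of $\gamma$ are farther from $\rho$ than $\gamma$ is.

Let $\mathcal Y$ be the set of $2\times2$ matrices over $\mathbb F'[z]/(z^{31j})$. Define a graph $\Phi$ on $\Gamma\times\mathcal Y$ in which the neighbors of $(\gamma,y)$ are
$$\big(\gamma s_a,\ y+t(\gamma+\gamma s_a)\big),\qquad a\in\mathbb F,\ t\in\mathbb F'.$$
This relation is symmetric, and different pairs $(a,t)$ give different neighbors.

Let $\lambda(y)$ be the coefficient of $z^{j+1}$ in the upper right entry of $y$. For $\rho\in\Gamma$ and $\sigma\in\mathbb F'$, define the *cell*
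$$C(\rho,\sigma)=\{(\gamma,y):\operatorname{dist}(\rho,\gamma)\le j,\ \lambda(\rho^{-1}y)=\sigma\}.$$
Its *center* is $\rho$, and the *depth* of a member $(\gamma,y)$ is $\operatorname{dist}(\rho,\gamma)$. There are at most $M^{126j}$ cells, and each has members of depth 0.

**Lemma 12 (Cells).**

1. *Each vertex of $\Phi$ has depth 0 in some cell and belongs to at most $2M^j$ cells.*
2. *If a vertex has depth less than $j$ in a cell, all its neighbors belong to that cell.*
3. *A vertex outside a cell has at most a fraction $M^{-2j}$ of its neighbors in that cell.*

*Proof.* A vertex $(\gamma,y)$ belongs to exactly one cell for each center within distance $j$ of $\gamma$. This proves the first statement.

By (4), $\lambda(\rho^{-1}\gamma)$ is zero when $\operatorname{dist}(\rho,\gamma)\le j$ and nonzero when that distance is $j+1$. So $\lambda(\rho^{-1}y)$ is unchanged along any edge whose two group elements are within distance $j$ of $\rho$. This proves the second statement.

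It also shows that a vertex $(\gamma,y)$ outside $C(\rho,\sigma)$ with a neighbor inside has $\operatorname{dist}(\rho,\gamma)=j+1$. Such a neighbor must satisfy $\lambda(\rho^{-1}y)+t\lambda(\rho^{-1}\gamma)=\sigma$, which determines $t$. ∎

The terminals are $U=V(\Phi)^m$, so $|U|=M^{O(j^3)}$. Two terminals are adjacent in $F$ if they are adjacent in $\Phi$ in every coordinate. The graph $F$ is regular, and a random neighbor of a terminal has independent coordinates.

For $0\le i\le m$, an *$i$-box* is a set $C_1\times\dots\times C_i\times V(\Phi)^{m-i}$, where the $C_k$ are cells. The only 0-box is $U$. Let $\mathrm{Out}(u_0)$ be the set of arcs that leave some box containing $u_0$.

For $\rho,\rho'\in\Gamma^m$, put $\Sigma(\rho,\rho')=\sum_k\operatorname{dist}(\rho_k,\rho'_k)$. This is the path metric of the Cartesian power of the Cayley graph. When a terminal appears in place of an element of $\Gamma^m$, we mean its tuple of group elements. Define the arc set
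$$\mathrm{In}(\rho)=\{(u,v):\ \Sigma(\rho,v)\le3mj,\ \ \Sigma(\rho,u)\le\Sigma(\rho,v)+3\}.$$

**Lemma 13.** *Each set $\mathrm{Out}(u_0)$ is $2mM^{-j}$-thin. Each set $\mathrm{In}(\rho)$ is $M^{-j}$-thin.*

*Proof.* Fix $v$, and let $u$ be a uniformly random neighbor.

If $(u,v)\in\mathrm{Out}(u_0)$, then for some $k$ there is a cell that contains the $k$th coordinates of $u_0$ and $u$ but not that of $v$. By Lemma 12, this has probability at most $m\cdot2M^j\cdot M^{-2j}$.

For the second claim, we may assume $\Sigma(\rho,v)\le3mj$. Call coordinate $k$ *near* if the group element of $v_k$ is at distance less than $30j$ from $\rho_k$. At most $m/10$ coordinates are not near.

If $(u,v)\in\mathrm{In}(\rho)$, then in passing from $v$ to $u$, the distance from $\rho$ fails to increase in at least $(m-3)/2$ coordinates. At least $m/4$ of these are near, since $m\ge10$. In each near coordinate this happens independently with probability at most $1/M$. The total probability is at most $2^mM^{-m/4}\le M^{-m/8}\le M^{-j}$. ∎

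### 6.2 Description of the Box Network

For $i=m,m-1,\dots,0$, we build a rooted network for each $i$-box. Its root profile will be a constant $R_i$ on the box and $\infty$ elsewhere.

**Chains.** Let $B$ be an $m$-box with tuple of centers $\rho$, or let $B=U$ with any $\rho\in\Gamma^m$. Put
$$Y_s=\{u\in B:\Sigma(\rho,u)\le s\}.$$
To build $\mathrm{Chain}(\rho,B)$, start from a single root with no ports and apply LOWER$(Y_s,2hs)$ for $s=0,1,\dots,mj$. By Lemma 6, step $s$ has these properties:

- The new root profile is $2h(s+1)$ on $Y_s$ and $\infty$ elsewhere.
- The new ports have length $2hs+h$, and all values of local profiles of the new block are at least $2hs$.
- Every arc $(u,v)$ exposed by the block has $u\in Y_s$ and $v\notin Y_{s-1}$.

If such an arc has $v\in B$, then $\Sigma(\rho,u)\le s\le\Sigma(\rho,v)\le s+m$. So every exposed arc leaves $B$ or belongs to $\mathrm{In}(\rho)$. For an $m$-box we have $Y_{mj}=B$, and the chain is the required network.

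**From $i$-boxes to $(i-1)$-boxes.** Let $B$ be an $(i-1)$-box. For each cell $C$, take the network of the $i$-box $B_C=\{u\in B:u_i\in C\}$. Apply LOWER to it $j$ times. In application $s$, use
$$X=\{u\in B_C:\operatorname{depth}_C(u_i)\le j-s\},$$
and let $\theta$ be the minimum of the current root profile, minus $W$. This is allowed because $W\le h$.

By induction, the root profile on $B_C$ after application $s$ is
$$W\max\{\operatorname{depth}_C(u_i),\,j-s\}$$
plus a constant depending only on $i$ and $s$. These profiles expose no arc inside $B_C$. Moreover, just before application $s$, every neighbor of $X$ in $B_C$ has value exactly $\theta+W$. By Lemma 6, the new blocks expose only arcs leaving $B_C$.

Now JOIN the resulting networks over all cells $C$, at the leaves of a fan of depth $127j\mu$. The root of the fan is the new root. Up to an additive constant, a vertex of this fan has the following local profile on $B$:
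$$u\mapsto\min_{C\ni u_i}\big(\delta_C+W\operatorname{depth}_C(u_i)\big),\qquad0\le\delta_C\le254j\mu<jW.$$
Some cell gives $u_i$ depth 0, so the minimum is less than $jW$. It is therefore attained by a cell in which $u_i$ has depth less than $j$. By Lemma 12, that cell contains every neighbor of $u_i$, at depth at most one greater. Thus the fan exposes only arcs leaving $B$. At its root all $\delta_C$ are equal, so the root profile is constant on $B$, as required.

**Auxiliary chains.** We now have a *main network* whose root profile is $R_0$ on all of $U$. To control mixed profiles, also build $\mathrm{Chain}(\rho,U)$ for every $\rho\in\Gamma^m$. Attach a path of length $R_0+h$ to the root of each such chain, move the root to its far end, and count the path as part of the last block. That block exposes no additional arcs, and its local profiles keep their lower bound.

JOIN all these networks by a fan whose root is the main root and whose leaves are the auxiliary roots. Every auxiliary root profile is at least $R_0+h$. At each vertex of the fan, the term from the main network therefore attains the minimum at every terminal. Its profile is constant, so this last block exposes nothing. Call the result $K$.

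### 6.3 Query Complexity

**Lemma 14.** *Every profile and mixed profile of $K$ exposes a $(2m+1)M^{-j}$-thin set.*

*Proof.* Consider a block and its ancestors. Their boxes are nested, so they share a terminal $u_0$. All chain blocks among them belong to one chain. By Lemma 7, a profile exposes a subset of $\mathrm{Out}(u_0)\cup\mathrm{In}(\rho)$ for some $u_0$ and $\rho$, and Lemma 13 applies.

Now let $\psi$ be a mixed profile of a terminal $u_0$, and suppose that it exposes an arc $(u,v)\notin\mathrm{Out}(u_0)$. By Lemma 13, it suffices to show that $(u,v)\in\mathrm{In}(u_0)$.

By Lemma 7, $\psi$ is a minimum of functions
$$\ell(p)+\eta_p+d_K(p,x)+f_x^\beta,$$
where $x\in\beta$ and $p$ is a port of $u_0$ in $K_\beta$. Choose one that attains the minimum at $u$. Then $\beta$ exposes $(u,v)$. The box of $\beta$ contains $u_0$, so the arc does not leave it. Hence $\beta$ is step $s$ of some chain, and $u_0,u\in Y_s$. In particular,
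$$\Sigma(u_0,u)\le2s,\qquad\Sigma(u_0,v)\le2s+m\le3mj.$$
Since $\ell(p)+d_K(p,x)\ge f_x^\beta(u_0)$, we also have
$$\psi(u)\ge f_x^\beta(u_0)+f_x^\beta(u)\ge4hs.$$

Suppose that $\Sigma(u_0,v)\le2s-4$. Then some $\rho'\in\Gamma^m$ is within $\Sigma$-distance $s-2$ of both $u_0$ and $v$. Step $s-2$ of $\mathrm{Chain}(\rho',U)$ has ports for both terminals. These ports have length $2hs-3h$ and are at most $2h$ apart. Allowing another $2h$ for $\eta$, we get
$$\psi(v)\le2(2hs-3h)+4h<\psi(u).$$
This contradicts the exposure of $(u,v)$. Therefore $\Sigma(u_0,v)\ge2s-3\ge\Sigma(u_0,u)-3$, and $(u,v)\in\mathrm{In}(u_0)$. ∎

**Theorem 15 (Small weights).** *There is an absolute constant $\kappa>0$ such that, for all $D\ge3$, all sufficiently large $n$, and $2048\le W\le\kappa\log n$,*
$$Q(n,D,W)\ge n\,2^{\kappa W^{2/3}\log^{1/3}n}.$$

*Proof.* The network has maximum degree 3 and its ports have degree 2, so we may take $D=3$.

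A path from a block to the top passes through $O(j^2)$ LOWER blocks, at most $m$ fans of depth at most $jh$, at most one added path, and the last fan. It follows that $R_0$, the port lengths, and the diameter are all $O(j^2h)$.

There are $M^{O(j^2)}$ boxes and chains, and $|U|=M^{O(j^3)}$. So for an absolute constant $C_0$, every fan has at most $M^{C_0j^3}$ leaves and $|K|\le hM^{C_0j^3}$. Choose
$$j=\Big\lfloor\Big(\frac{\log n}{2C_0\mu}\Big)^{1/3}\Big\rfloor,$$
which is at least 1 if $\kappa$ is small. Then $M^{C_0j^3}\le\sqrt n$. All the fans exist, and Lemma 4 applies with $\Lambda=O(j^2h)$. Together with Lemma 14, it gives
$$Q(n,D,W)=\Omega\big(nM^j/(j^3h)\big).$$
Finally, $\log M^j=j\mu=\Omega(W^{2/3}\log^{1/3}n)$, while $j^3h=O(\log^2n)$. ∎

**Corollary 16.** *Fix $D\ge3$ and a sufficiently small $\varepsilon>0$. If $Q(n,D,W)=O(n^{1+\varepsilon}D^{aW})$ uniformly in $W$, then $a=\Omega(\varepsilon^{-1/2})$, where the implied constant depends only on $D$.*

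*Proof.* Apply Theorem 15 with $W=c\log n$, where $c=(2\varepsilon/\kappa)^{3/2}$. Comparing exponents gives $2\varepsilon\le\varepsilon+ac\log D$. ∎

## 7 Conclusion

For connected graphs of fixed maximum degree, we have determined the cost of learning without thresholds, up to polylogarithmic factors, whenever $(D-1)^W\ge\sqrt n$. For smaller powers of $n$, the cost is polynomially larger than $n(D-1)^W$. No fixed power of $D^W$ makes a nearly linear dependence on $n$ possible for all $W$.

The exact exponent for $(D-1)^W=n^c$ with $c<1/2$ remains open. It lies between the bounds of Theorems 11 and 15 and the value $3/2$ from Theorem 3. Since our hard graphs hide only one edge, it would also be interesting to know whether reconstruction is polynomially harder than verification in this range.
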